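# When Replayed Models Don't Collapse: A Sharp Smoothness Threshold for Iterative MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models stay in use after their successors are released, so the synthetic part of a training set may come from any past generation. Barzilai and Shamir proved that maximum likelihood estimation (MLE) on accumulating data avoids model collapse when only the latest model generates data, the log-likelihood has three derivatives, and the sample size is polylogarithmic in the number of iterations. We relax all three requirements. In our setting, an adaptive adversary decides which past model generates each sample. If the score is Hölder continuous with exponent above $1/2$, we show that $n$ real samples keep all future models within $O(\sqrt{\log(e/\delta)/n})$ of the truth, with probability $1-\delta$. We also prove that this threshold is exact. There is a nine-parameter family with a $1/2$-Hölder score for which one deterministic replay schedule causes collapse almost surely, for every $n$.

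## 1 Introduction

Training generative models on the outputs of their predecessors can make them steadily worse, a phenomenon known as *model collapse* (Shumailov et al., 2024). A natural safeguard is to keep all old data and let the training set grow (Gerstgrasser et al., 2024).

Barzilai and Shamir (2025, Theorem 4.1) justified this safeguard for general parametric families. They start with $n$ real samples, and at every iteration the latest model adds $n$ synthetic ones. They assume sub-Gaussian scores, bounded second and third derivatives, and nondegenerate Fisher information. In dimension $d$, they show that the $T$-th model has error $O(\sqrt{\log(4d/\delta)/n})$ with probability $1-\delta$, provided that
$$n\ \ge\ c\,(\log T+1)^2\log^2(7dT/\delta).$$
They identify smoothness as the likely reason, and ask which assumptions are both necessary and sufficient.

Their proof relies on each new batch coming from the latest model. In practice, many model versions produce content at once, and the learner does not control the proportions. We therefore allow *replay*: each sample may come from any model trained so far, chosen with full knowledge of the past. This creates a new risk. In a curved family, the best fit to a mixture of past models can lie outside their convex hull, and repeated mixing might amplify this bias.

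We determine exactly which Hölder exponents rule this out. Theorem 4.1 shows that if the score is $\alpha$-Hölder with $\alpha>1/2$, then $n\ge c\log(e/\delta)$ samples give the parametric rate for infinitely many iterations at once, under every replay schedule. This contains the theorem of Barzilai and Shamir, with no dependence on $T$ and without requiring a second derivative to exist. For $0<\alpha\le1/2$, the same rate holds when $n$ is polylogarithmic in $T$. Theorem 5.1 shows that some dependence on $T$ is then unavoidable, even at the endpoint $\alpha=1/2$.

## 2 Related Work

Gerstgrasser et al. (2024) proved that accumulation keeps the error of linear regression bounded. Dey and Donoho (2024) extended this to exponential families, with $T$ fixed and $n\to\infty$. Since the work of Barzilai and Shamir, Turgeman and Tirer (2026) have obtained moment bounds valid at every iteration for Gaussians, with general batch sizes. Jin and Yu (2026) treat the high-dimensional Bradley–Terry–Luce model for polynomially many iterations. In these works, new synthetic data come from the latest model. Wu et al. (2026) let models interact along a fixed graph, with finite-sample results for linear regression and asymptotic results for M-estimators. Our bounds are non-asymptotic and cover general families and adaptive schedules.

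The idea of an adversary who replays a learner's past outputs appears in Dmitriev et al. (2025) for online classification, and in Racca et al. (2026) for language generation.

Our proofs borrow several ideas from geometry and analysis. The positive result imitates Jensen's inequality for barycenters on smooth manifolds (Émery and Mokobodzki, 1991). To make it work at low regularity, we use Bony's (1981) paraproduct in a fixed-point construction like that of Gubinelli et al. (2015). The exponent $1/2$ is known to be critical for the connection induced by a $C^{1,\alpha}$ isometric embedding (De Lellis and Inauen, 2020; see also Conti et al., 2012), and the same scaling appears here. The negative result uses spirals in the style of Nash (1954) and the perpendicular-move strategy from balancing games (Spencer, 1977; Kohn and Serfaty, 2006). All the versions of these tools that we need are proved below.

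## 3 Setting and Notation

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $D$ for the derivative, and $B_r$ for the closed ball of radius $r$ around the true parameter $\theta^\star$. Let $\{p_\theta\}_{\theta\in\Theta}$, $\Theta\subseteq\mathbb R^d$, be densities with respect to a common measure on $\mathcal X$. The score, the Fisher information and the average log-likelihood are
$$g_\theta=\nabla_\theta\log p_\theta,\qquad \mathcal I(\theta)=\mathbb E_\theta[g_\theta g_\theta^\top],\qquad L_N(\theta)=\frac1N\sum_{i=1}^N\log p_\theta(x_i).$$

### 3.2 Iterative Maximum Likelihood Estimation with Replay

**Algorithm 1.** Set $\theta^{(0)}=\theta^\star$ and $N_1=n$, and draw $x_1,\dots,x_n$ i.i.d. from $p_{\theta^\star}$. For $t=1,2,\dots$:

1. Let $\theta^{(t)}$ be a stationary point of $L_{N_t}$ closest to $\theta^{(t-1)}$. If there is no such point, keep $\theta^{(t-1)}$.
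2. A scheduler adds samples $x_i$ for $N_t<i\le N_{t+1}$. Before each draw it picks $\varphi_i\in\{\theta^{(0)},\dots,\theta^{(t)}\}$, and $x_i$ is drawn from $p_{\varphi_i}$.

We put $\varphi_i=\theta^\star$ for $i\le n$. The scheduler may randomize, may know $\theta^\star$, and may choose the retraining times $N_1<N_2<\cdots$ adaptively. Formally, there is a filtration $(\mathcal F_i)$ to which $(x_i)$ is adapted, such that $\varphi_i$ is $\mathcal F_{i-1}$-measurable and $x_i$ has conditional density $p_{\varphi_i}$.

Step 1 is the training rule analyzed by Barzilai and Shamir. Their process is the special case in which $N_t=tn$ and the latest model is always picked.

**Assumption 1 (Regularity).** For some $r>0$, $B_r\subseteq\Theta$. For every $x\in\mathcal X$, the map $\theta\mapsto\log p_\theta(x)$ is finite and continuously differentiable on $B_r$.

**Assumption 2 ($\alpha$-Smoothness).** There are $\alpha\in(0,1]$, $K>0$ and a function $M\ge0$ with $\mathbb E_{\theta^\star}e^{M/K}\le2$, such that for all $x\in\mathcal X$ and $\theta,\varphi\in B_r$,
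$$\|g_\theta(x)\|\le M(x),\qquad\|g_\theta(x)-g_\varphi(x)\|\le M(x)\|\theta-\varphi\|^\alpha .$$

**Assumption 3.** $\lambda_{\min}(\mathcal I(\theta^\star))\ge\lambda_0>0$.

After doubling $M$ and $K$, Assumption 2 also holds for every smaller exponent. The assumptions cover Gaussians with unknown mean and standard deviation, whose Hessian is unbounded in $x$. They also cover the location family $p_\theta(x)\propto\exp(-|x-\theta|^{1+\alpha})$.

## 4 Consistency of Iterative MLE under Replay

For $T\ge1$, define
$$\Lambda_\alpha(T)=\begin{cases}1,&\alpha>1/2,\\ \big(1+\log(1+\log T)\big)^2,&\alpha=1/2,\\ (1+\log T)^{(1-2\alpha)/(2\alpha)},&\alpha<1/2.\end{cases}$$

**Theorem 4.1.** *Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $d,\alpha,K,\lambda_0,r$, with the following property. For every scheduler, $T\ge1$, $\delta\in(0,1)$ and $n\ge c\,\Lambda_\alpha(T)\log(e/\delta)$, with probability at least $1-\delta$,*
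$$\sup_{t:\ N_t\le Tn}\|\theta^{(t)}-\theta^\star\|\le C\sqrt{\frac{\log(e/\delta)}{n}} .$$
*If $\alpha>1/2$, the supremum may be taken over all $t\ge1$.*

On the same event, these models have KL divergence $O(\log(e/\delta)/n)$ from the truth (Appendix A). The rate is optimal in $n$ and $\delta$, as the first iteration for $N(\theta,1)$ already shows.

We now check that the theorem contains that of Barzilai and Shamir. Their assumptions include $\mathbb P_{\theta^\star}(\|g_{\theta^\star}\|\ge u)\le2e^{-u^2/(2K_1^2)}$ and $\|\nabla^2\log p_\theta\|\le K_2$ on $B_r$. These give Assumption 2 with $\alpha=1$ and $M=\|g_{\theta^\star}\|+K_2(1+r)$. They also bound the dimension, because $d\lambda_0\le\mathbb E_{\theta^\star}\|g_{\theta^\star}\|^2\le4K_1^2$. In their setting, our constants therefore depend only on $K_1,K_2,\lambda_0$ and $r$.

**Remark 1 (Other training rules).** Appendix D also proves two variants.

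(a) For a constant $\rho>0$, Step 1 may return any $\theta\in B_\rho$ with $\|\nabla L_{N_t}(\theta)\|\le N_t^{-1/2}$. Thus adversarial optimization errors of this size are harmless.

(b) Suppose that $\Theta$ is compact and convex, that the distributions are distinct, and that the smoothness in Assumptions 1–2 holds on all of $\Theta$. Then Step 1 may return a global MLE, with $c,C$ depending on the family and on $\theta^\star$.

### 4.1 Proof Sketch of Theorem 4.1

Without replay, the score of each new batch has mean zero at the current model, so the iterates are nearly a martingale. Replay destroys this property. We instead view each model as a nonlinear average of earlier ones. With $G(\theta,\varphi)=\mathbb E_\varphi g_\theta$, a model $\theta$ trained on $N$ samples satisfies
$$\frac1N\sum_{i\le N}G(\theta,\varphi_i)\approx0 .$$

The main step is to find coordinates $u$, with $u(\theta^\star)=0$, in which this average is linear up to a quadratic error:
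$$u(\varphi)-u(\theta)=Du(\theta)\,\mathcal I(\theta)^{-1}G(\theta,\varphi)+O(\|\varphi-\theta\|^2).$$
In the original coordinates the error has order $\|\varphi-\theta\|^{1+\alpha}$, which is too large. We correct it at every dyadic scale $\ell$. What remains at that scale has second derivative of order $\ell^{2\alpha-1}$, and these terms are summable precisely when $\alpha>1/2$.

Near $\theta^\star$, the strong convexity of the squared norm absorbs the quadratic error. Hence $V=\|u\|^2$ obeys Jensen's inequality up to sampling noise:
$$V(\theta)\le\frac1N\sum_{i\le N}V(\varphi_i)+\text{noise}.$$
The noise decays polynomially in $N$, and an explicit bounded barrier then controls $V$ at all times.

## 5 Necessity of the Smoothness Threshold

Could the infinite-horizon guarantee extend to $\alpha\le1/2$? The next theorem shows that it cannot, even for a schedule that is fixed in advance and does not depend on $n$.

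**Theorem 5.1.** *There are an identifiable family $\{p_\theta\}_{\theta\in\mathbb R^9}$ and a deterministic sequence $\sigma(t)\in\{1,\dots,t\}$ such that for every $\theta^\star\in\mathbb R^9$:*

1. *Assumptions 1–3 hold with $\alpha=1/2$, and hence with every $\alpha\le1/2$.*
2. *Let $n\ge1$ be arbitrary, let $N_t=tn$, and draw the batch added at iteration $t$ from $p_{\theta^{(\sigma(t))}}$. Global MLEs exist, and for any measurable choice of stationary points $\theta^{(t)}$,*
$$\limsup_{t\to\infty}\mathrm{TV}(p_{\theta^{(t)}},p_{\theta^\star})=1\quad\text{almost surely}.$$

The proof is in Appendix E, and the idea is as follows. The schedule replays every finite mixture of past models for long periods. The closure of the set of trained models therefore contains the best fit to any finite mixture of its points. Sampling noise gives this set a nonempty interior.

Write $\theta=(s,z)\in\mathbb R\times\mathbb R^8$. We design the family so that, at a sequence of scales $h_k\to0$, every $(s,z)$ is the best fit to a mixture of two points $(s',z\pm h_kv)$ with $s-s'\gtrsim\sqrt k\,h_k^2$. The factor $\sqrt k$ arises because all scales contribute equally when $\alpha=1/2$. Splitting repeatedly in this way lowers $s$ by any desired amount while barely moving $z$. Read backwards, this shows that mixing carries a small ball arbitrarily far.

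## 6 Discussion

Among Hölder conditions on the score, $\alpha>1/2$ is necessary and sufficient to protect every regular family against every replay schedule for all time. Above this threshold, infinitely many iterations cost only a constant factor in the error bound.

Theorem 5.1 uses replay, so it does not give a threshold for the process in which only the latest model generates data. It also shows only that the sample size must grow with $T$ when $\alpha\le1/2$, and we do not claim that $\Lambda_\alpha(T)$ is the best growth rate. The optimal dependence on $d$, and the smallest dimension in which collapse can occur, remain open.

## References

- D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. *NeurIPS*, 2025. arXiv:2505.19046.
- J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. ÉNS*, 1981.
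- S. Conti, C. De Lellis and L. Székelyhidi. h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. 2012. arXiv:0905.0370.
- C. De Lellis and D. Inauen. $C^{1,\alpha}$ isometric embeddings of polar caps. *Adv. Math.*, 2020. arXiv:1809.04161.
- A. Dey and D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. 2024. arXiv:2410.22812.
- D. Dmitriev, H. E. Franck, C. Heinzler and A. Sanyal. Learning in an echo chamber: Online learning with replay adversary. 2025. arXiv:2509.25135.
- M. Émery and G. Mokobodzki. Sur le barycentre d'une probabilité dans une variété. *Séminaire de Probabilités XXV*, 1991.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *COLM*, 2024.
- M. Gubinelli, P. Imkeller and N. Perkowski. Paracontrolled distributions and singular PDEs. *Forum Math. Pi*, 2015.
- Y. Jin and M. Yu. Maximum likelihood estimation for entity ranking under iterative synthetic data augmentation. 2026. arXiv:2609.32987.
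- R. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.*, 2006.
- J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.
- G. Racca, M. Valko and A. Sanyal. Language generation with replay: A learning-theoretic view of model collapse. 2026. arXiv:2603.11784.
- I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.
- R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. 2026. arXiv:2611.00259.
- Y. Wu, K. Zhou and W. Su. When does model collapse occur in structured interactive learning? 2026. arXiv:2605.20151.

## A Background on Likelihood Estimation

In Appendices A–D, Assumptions 1–3 are in force, and constants depend only on $d,\alpha,K,\lambda_0,r$. The value of $C$ may change from line to line. If $\alpha>3/4$ we replace it by $3/4$, so that always $\alpha<1$.

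Let $r_0\le\min(r,1/2,1/(4K))$, and put $q(\theta)=p_\theta/p_{\theta^\star}$. For $\theta,\varphi\in B_{r_0}$ we have, pointwise in $x$,
$$q(\theta)\le e^{M/(4K)},\qquad\nabla q(\theta)=q(\theta)g_\theta,\qquad\|\nabla q(\theta)-\nabla q(\varphi)\|\le(M+M^2)e^{M/(4K)}\|\theta-\varphi\|^\alpha. \tag{1}$$
Let $E$ be the Banach space $L^1((1+M)\,dP_{\theta^\star})$. By (1), $q:B_{r_0}\to E$ is bounded and $C^1$, and $Dq$ is bounded and $\alpha$-Hölder.

We identify $g_\theta$ with the linear operator $E\to\mathbb R^d$ given by $f\mapsto\mathbb E_{\theta^\star}[g_\theta f]$. By Assumption 2, $\theta\mapsto g_\theta$ is bounded and $\alpha$-Hölder in operator norm. So is $\mathcal I(\theta)=g_\theta Dq(\theta)$. We decrease $r_0$ so that $\lambda_{\min}(\mathcal I(\theta))\ge\lambda_0/2$ on $B_{r_0}$.

Differentiating $\mathbb E_{\theta^\star}q(\theta)=1$ gives $\mathbb E_\theta g_\theta=0$. Consequently, on $B_{r_0}$,
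$$G(\theta,\varphi):=\mathbb E_\varphi g_\theta=g_\theta\big(q(\varphi)-q(\theta)\big),\qquad\|G(\theta,\varphi)-\mathcal I(\theta)(\varphi-\theta)\|\le C\|\varphi-\theta\|^{1+\alpha}. \tag{2}$$
The gradient of $\theta\mapsto D_{\rm KL}(p_{\theta^\star}\|p_\theta)$ is $-G(\theta,\theta^\star)$. Hence this divergence is at most $C\|\theta-\theta^\star\|^2$ on $B_{r_0}$.

## B Concentration

Write $\varepsilon=\sqrt{\log(e/\delta)/n}$.

**Lemma B.1.** *There is $C_1\ge1$ such that if $\varepsilon\le1$, the following holds with probability at least $1-\delta$. For all $N\ge n$ with $\varphi_1,\dots,\varphi_N\in B_{r_0}$,*
$$\sup_{\theta\in B_{r_0}}\Big\|\nabla L_N(\theta)-\frac1N\sum_{i\le N}G(\theta,\varphi_i)\Big\|\le\eta_N:=C_1\varepsilon\,(n/N)^{1/4}.$$

*Proof.* We begin with a scalar bound. Let $|f|\le aM$, and set $X_i=\mathbf 1\{\varphi_i\in B_{r_0}\}(f(x_i)-\mathbb E_{\varphi_i}f)$ and $b=4Ka$. By (1), $\mathbb E_\varphi e^{M/(2K)}\le2$ on $B_{r_0}$, so Jensen's inequality gives $\mathbb E[e^{|X_i|/b}\mid\mathcal F_{i-1}]\le2$. Expanding the exponential yields $\mathbb E[e^{\lambda X_i}\mid\mathcal F_{i-1}]\le e^{\lambda^2b^2}$ for $|\lambda|\le1/b$. The maximal inequality for nonnegative supermartingales, with $\lambda=\pm\min(1,\sqrt{z/m})/b$, then gives
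$$\mathbb P\Big(\max_{N\le m}\Big|\sum_{i\le N}X_i\Big|>2b(\sqrt{mz}+z)\Big)\le2e^{-z}. \tag{3}$$

Now let $Z_N(\theta)=\sum_{i\le N}\mathbf 1\{\varphi_i\in B_{r_0}\}(g_\theta(x_i)-G(\theta,\varphi_i))$, which is continuous in $\theta$. Take $2^{-j}$-nets $\mathcal N_j$ of $B_{r_0}$, with $\mathcal N_0=\{\theta^\star\}$ and $|\mathcal N_j|\le(3\cdot2^j)^d$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

Apply (3) to each coordinate of $Z_N(\theta^\star)$ and of the increments along the links. At level $j$ we may take $a=2^{(1-j)\alpha}$, and we replace $z$ by $z+Cd(j+1)$, so that the failure probabilities sum to at most $e^{-z}$. Summing over the levels, for $1\le z\le m$ we get
$$\mathbb P\Big(\max_{N\le m}\sup_{\theta\in B_{r_0}}\|Z_N(\theta)\|>C\sqrt{mz}\Big)\le e^{-z}.$$

Use this with $m=2^{k+1}n$ and $z=\log(e/\delta)+k$ for each $k\ge0$. The total failure probability is at most $\delta$. For $2^kn\le N\le2^{k+1}n$, we obtain $\sup_\theta\|Z_N(\theta)\|/N\le C\varepsilon\sqrt{1+k}\,2^{-k/2}\le C_1\varepsilon(n/N)^{1/4}$. ∎

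## C Preparatory Results

### C.1 Straightening the Family

For $h\in[0,1]$, let $\Omega(h)$ be $h^2$ if $\alpha>1/2$, $h^2\log(e/h)$ if $\alpha=1/2$, and $h^{1+2\alpha}$ if $\alpha<1/2$, with $\Omega(0)=0$.

**Lemma C.1.** *There is a $C^1$ map $u:\mathbb R^d\to\mathbb R^d$ with $u(\theta^\star)=0$ and $\|Du-\mathrm{Id}\|\le1/2$ everywhere, such that for all $\theta,\varphi\in B_{r_0/2}$,*
$$\big\|u(\varphi)-u(\theta)-Du(\theta)\,\mathcal I(\theta)^{-1}G(\theta,\varphi)\big\|\le C\,\Omega(\|\varphi-\theta\|).$$

*Proof.* Let $\psi(\theta)=\mathcal I(\theta)^{-1}g_\theta$, an operator $E\to\mathbb R^d$. Multiply $q$ and $\psi$ by a smooth cutoff that equals $1$ near $B_{r_0/2}$ and is supported in the interior of $B_{r_0}$. They are now defined on $\mathbb R^d$, and $Dq$ and $\psi$ are bounded and $\alpha$-Hölder. On $B_{r_0/2}$ we still have
$$\psi(\theta)Dq(\theta)=\mathrm{Id},\qquad\psi(\theta)\big(q(\varphi)-q(\theta)\big)=\mathcal I(\theta)^{-1}G(\theta,\varphi). \tag{4}$$

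**Decomposition into scales.** Fix a smooth even probability density supported in the unit ball. For $\ell\in(0,1]$, to be chosen, and $k\ge0$, let $f_k$ denote the convolution of a function $f$ with this density rescaled to radius $\ell_k=2^{-k}\ell$. Differentiating the kernel gives $\|D^jf_k\|_\infty\le C\|f\|_\infty\ell_k^{-j}$ for $j=0,1,2$. If $f$ is $\alpha$-Hölder with constant $H$, then, since derivatives of the kernel integrate to zero,
$$\|f_k-f\|_\infty\le H\ell_k^\alpha,\qquad\|D^jf_k\|_\infty\le CH\ell_k^{\alpha-j}\quad(j=1,2). \tag{5}$$
Evenness of the kernel gives $\|q_k-q\|_\infty\le C\ell_k^{1+\alpha}$. Together with (5) applied to $Dq$, this shows that $b_k=q_{k+1}-q_k$ satisfies
$$q=q_0+\sum_{k\ge0}b_k,\qquad\|D^jb_k\|_\infty\le C\ell_k^{1+\alpha-j}\quad(j=0,1,2). \tag{6}$$

**Construction of $u$.** For a bounded continuous field $A$ of operators $E\to\mathbb R^d$, define
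$$\Pi A=\sum_{k\ge0}A_kb_k .$$
The product rule gives $\|D^j(A_kb_k)\|_\infty\le C\|A\|_\infty\ell_k^{1+\alpha-j}$ for $j\le2$. Thus $\Pi A$ is $C^1$ and $\|D\Pi A\|_\infty\le C\ell^\alpha\|A\|_\infty$, with $C$ independent of $\ell$. Moreover, $D\Pi A$ is $\alpha$-Hölder with constant $C\|A\|_\infty$, because $\sum_k\min(\ell_k^\alpha,h\ell_k^{\alpha-1})\le Ch^\alpha$ for all $h>0$.

Fix $\ell$ so small that the linear map $J\mapsto D\Pi(J\psi)$ has norm at most $1/3$ on bounded continuous fields of $d\times d$ matrices. The Neumann series then solves
$$J=\mathrm{Id}+D\Pi(J\psi),\qquad\|J-\mathrm{Id}\|_\infty\le1/2.$$
Put $A=J\psi$ and $u(y)=y+\Pi A(y)+\text{const}$, with the constant chosen so that $u(\theta^\star)=0$. Then $Du=J$. The equation shows that $J$ is $\alpha$-Hölder, so $A$ is $\alpha$-Hölder with constant $C$.

**The error bound.** Fix $\theta,\varphi\in B_{r_0/2}$ with $h=\|\varphi-\theta\|>0$, and let $w(y)=u(y)-A(\theta)q(y)$. By (4), the quantity to be bounded is $w(\varphi)-w(\theta)$, and $Dw(\theta)=0$. So this quantity equals the first-order Taylor remainder of $w$ at $\theta$. By (6),
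$$w(y)=\text{const}+y-A(\theta)q_0(y)+\sum_{k\ge0}w^k(y),\qquad w^k(y)=\big(A_k(y)-A(\theta)\big)b_k(y).$$
The series converges in $C^1$, so we may bound the remainder term by term. The part outside the sum has bounded second derivative and contributes at most $Ch^2$.

On the segment from $\theta$ to $\varphi$, we have $\|A_k(y)-A(\theta)\|\le C(\ell_k^\alpha+h^\alpha)$. By (5) and (6), on this segment,
$$\|D^2w^k\|\le C\ell_k^{2\alpha-1}\ \text{ if }\ell_k\ge h,\qquad\|Dw^k\|\le Ch^\alpha\ell_k^\alpha\ \text{ if }\ell_k<h.$$
The total remainder is therefore at most
$$Ch^2+Ch^2\sum_{\ell_k\ge h}\ell_k^{2\alpha-1}+Ch^{1+\alpha}\sum_{\ell_k<h}\ell_k^\alpha\ \le\ C\,\Omega(h).\qquad∎$$

### C.2 An Approximate Jensen Inequality

Let $V=\|u\|^2$. The bound on $Du$ implies
$$\tfrac12\|\varphi-\theta\|\le\|u(\varphi)-u(\theta)\|\le\tfrac32\|\varphi-\theta\|. \tag{7}$$
Fix $\rho\le r_0/2$ so small that the error term in (2) is at most $(\lambda_0/4)\|\varphi-\theta\|$ for $\theta,\varphi\in B_\rho$. Call $\theta$ *admissible at $N$* if $\theta\in B_\rho$ and $\|\nabla L_N(\theta)\|\le\eta_N$.

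**Lemma C.2.** *There are constants $C_2\ge2$ and $C_3\ge1$ such that the following holds on the event of Lemma B.1. Suppose that $N\ge n$, $\eta_N\le R\le\rho/(3C_2)$ and $\varphi_1,\dots,\varphi_N\in B_{2R}$. Then $L_N$ has a stationary point in $B_{C_2R}$, and every admissible $\theta$ satisfies*
$$V(\theta)\le\frac1N\sum_{i\le N}V(\varphi_i)+C_3R\,\eta_N+\kappa,\qquad\kappa:=\max_{0\le h\le1}\Big(C_3R\,\Omega(h)-\frac{h^2}4\Big).$$

*Proof.* Let $\theta\in B_\rho$ and $y=\theta-\theta^\star$. By (2) and Lemma B.1,
$$\langle\nabla L_N(\theta),y\rangle\le\|y\|\Big(-\frac{\lambda_0}2\|y\|+2R\|\mathcal I(\theta)\|+\frac{\lambda_0}4(\|y\|+2R)+\eta_N\Big)\le\|y\|\Big(-\frac{\lambda_0}4\|y\|+CR\Big).$$
Choose $C_2$ so that the right side is less than $-R\|y\|$ whenever $\|y\|>C_2R$. Then every admissible point lies in $B_{C_2R}$. Also, $L_N$ increases inward at the boundary of $B_\rho$. Its maximizer over $B_\rho$ is thus stationary, hence admissible, and so lies in $B_{C_2R}$.

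Now let $\theta$ be admissible, so that $\|u(\theta)\|\le CR$, and put $h_i=\|\varphi_i-\theta\|\le1$. By Lemma C.1 and (7),
$$\begin{aligned}V(\varphi_i)-V(\theta)&=2\langle u(\theta),u(\varphi_i)-u(\theta)\rangle+\|u(\varphi_i)-u(\theta)\|^2\\&\ge2\big\langle u(\theta),Du(\theta)\mathcal I(\theta)^{-1}G(\theta,\varphi_i)\big\rangle-CR\,\Omega(h_i)+h_i^2/4.\end{aligned}$$
Average over $i$, and use $\|\frac1N\sum_iG(\theta,\varphi_i)\|\le2\eta_N$. ∎

## D Proof of Theorem 4.1

Set $R=8C_1C_3\varepsilon$, so that $R^2\le C/(c\Lambda_\alpha(T))$. For large $c$, we have $\varepsilon\le1$ and $\eta_N\le R\le\rho/(3C_2)$ for all $N\ge n$. We work on the event of Lemma B.1, which does not depend on $T$.

**Bounding $\kappa$.** We claim that for large $c$,
$$\kappa\,(1+\log T)\le R^2/2. \tag{8}$$
Only values of $h$ with $4C_3R\,\Omega(h)>h^2$ can make $\kappa$ positive.

- If $\alpha>1/2$, there are none once $4C_3R\le1$. Hence $\kappa=0$.
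- If $\alpha=1/2$, they satisfy $h<e^{1-1/(4C_3R)}$. Since $\Omega(h)\le h$, we get $\kappa/R^2\le Ce^{-1/(8C_3R)}$.
- If $\alpha<1/2$, they satisfy $h<(4C_3R)^{1/(1-2\alpha)}$. Hence $\kappa/R^2\le CR^{4\alpha/(1-2\alpha)}$.

In each case, (8) follows from the definition of $\Lambda_\alpha(T)$.

**The barrier.** For $\tau\ge1$, define the positive increasing function
$$v(\tau)=R^2\Big(\frac12-\frac38\tau^{-1/4}\Big)+\kappa(1+\log\tau).$$
By (8), $v\le R^2$ on $[1,T]$. If $\alpha>1/2$, this holds on $[1,\infty)$. Direct integration gives
$$\frac1\tau\int_1^\tau v+\frac{R^2}8\tau^{-1/4}+\kappa=v(\tau). \tag{9}$$

**Induction.** We show that $V(\theta^{(t)})\le v(N_t/n)$ for every $t\ge1$ in the stated range. By (7), this gives $\|\theta^{(t)}-\theta^\star\|\le2R$, which proves the theorem.

Assume the claim for all earlier iterations, and put $N=N_t$ and $\tau=N/n$. Then $\theta^{(t-1)}$ and $\varphi_1,\dots,\varphi_N$ lie in $B_{2R}$. By Lemma C.2, there is a stationary point within distance $2C_2R$ of $\theta^{(t-1)}$. Every point within that distance lies in $B_{3C_2R}\subseteq B_\rho$. A closest stationary point therefore exists by compactness, and it is admissible.

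For $i\le n$, we have $V(\varphi_i)=0$. For $i>n$, the model $\varphi_i$ either is $\theta^\star$ or was trained on at most $i-1$ samples, so $V(\varphi_i)\le v((i-1)/n)$. Since $v$ is increasing,
$$\frac1N\sum_{i\le N}V(\varphi_i)\le\frac1\tau\int_1^\tau v .$$
Finally, $C_3R\eta_N=R^2\tau^{-1/4}/8$. Lemma C.2 and (9) now give $V(\theta^{(t)})\le v(\tau)$. ∎

**Proof of Remark 1.** The induction needs only that $\theta^{(t)}$ is admissible. Since $N^{-1/2}\le\eta_N$, this proves (a).

For (b), run the proof of Lemma B.1 with nets of $\Theta$. This extends its supremum to $\Theta$, with $C_1$ depending on the diameter. Integrate that bound along the segment from $\theta^\star$ to $\theta$. When all $\varphi_i\in B_{2R}$, we get
$$L_N(\theta)-L_N(\theta^\star)\le\frac1N\sum_{i\le N}\mathbb E_{\varphi_i}\log\frac{p_\theta}{p_{\theta^\star}}+C\eta_N\le-D_{\rm KL}(p_{\theta^\star}\|p_\theta)+CR .$$
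The last step uses $|\log(p_\theta/p_{\theta^\star})|\le CM$ and the Lipschitz continuity of $q$ in $E$. The divergence is continuous and vanishes only at $\theta^\star$, so it has a positive lower bound on $\{\theta\in\Theta:\|\theta-\theta^\star\|\ge\rho\}$. For large $c$, every global MLE thus lies in the interior of $B_\rho$ and is admissible. ∎

## E Proof of Theorem 5.1

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

### E.1 The Construction

**Lemma E.1.** *For any positive integer $\omega_1$, there are integers $\omega_{k+1}\ge4\omega_k$ and smooth $2\pi$-periodic maps $U_k:\mathbb R\to\mathbb R^3$ with $\|U_k\|=1$, $\|U_k'\|\le2\omega_k$ and $\|U_k''\|\le2\omega_k^2$, such that $W_k=\sum_{j\le k}U_j'/\omega_j$ satisfies*
$$\sqrt{k/2}\le\|W_k(s)\|\le2k\qquad\text{for all }s\in\mathbb R,\ k\ge1.$$

*Proof.* Take $U_1(s)=(\sin\omega_1s,-\cos\omega_1s,0)$. Suppose that $W_{k-1}$ has been built. The curves $\pm W_{k-1}/\|W_{k-1}\|$ have measure zero on the sphere, so some fixed vector is never parallel to $W_{k-1}(s)$. Taking cross products with it gives smooth periodic orthonormal fields $f_1,f_2$ perpendicular to $W_{k-1}$. Set
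$$U_k(s)=f_1(s)\sin\omega_ks-f_2(s)\cos\omega_ks.$$
As $\omega_k\to\infty$, the difference between $U_k'/\omega_k$ and $f_1\cos\omega_ks+f_2\sin\omega_ks$ tends to zero uniformly. The latter is a unit vector perpendicular to $W_{k-1}$. For a large integer $\omega_k$, the derivative bounds therefore hold and $\|W_k\|^2\ge\|W_{k-1}\|^2+1/2$. ∎

**Construction 1.** Write $\theta=(s,z)$, where $s\in\mathbb R$ and $z=(z_{bl})\in\mathbb R^8$ has four blocks $b=1,\dots,4$ of two coordinates $l=1,2$ each. Let $w_1,\dots,w_4\in\mathbb R^3$ be unit vectors forming a regular tetrahedron, so that $\min_b\langle w_b,W\rangle\le-\|W\|/3$ for every $W$. For each index $\iota=(k,b,l)$, define
$$a_{kb}(s)=\omega_k^{-3/2}\sqrt{2+\langle w_b,U_k(s)\rangle},\qquad\nu_\iota(\theta)=a_{kb}(s)\,(\cos\omega_kz_{bl},\ \sin\omega_kz_{bl}).$$
A sample is $x=(y,(\xi_\iota)_\iota)$, with independent components. Here $y\sim N(\theta,I_9)$, and $\xi_\iota$ lies on the unit circle with density proportional to $\exp\langle\nu_\iota(\theta),\xi\rangle$.

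Since $\sum_\iota\sup_\theta\|\nu_\iota\|<\infty$, this law has a positive density with respect to the product of Lebesgue measure and the uniform laws on the circles. Its logarithm is $-\|y-\theta\|^2/2$ plus a bounded continuous function. Hence global MLEs exist. The family is identifiable through $y$.

Let $m_\iota(\theta)=\mathbb E_\theta\xi_\iota$. The mean of $\xi_\iota$ is a $1$-Lipschitz function of $\nu_\iota$, because its derivative is the covariance of a unit vector. By symmetry and Taylor expansion,
$$m_\iota(\theta)=\mu(a_{kb}(s))\,(\cos\omega_kz_{bl},\ \sin\omega_kz_{bl}),\qquad\mu(a)=a/2+O(a^3).$$
Lemma E.1 gives
$$\|D^j\nu_\iota\|\le C\omega_k^{j-3/2}\quad(j=0,1,2),\qquad\|D^jm_\iota\|\le C\omega_k^{j-3/2}\quad(j=0,1). \tag{10}$$

**Proof of part 1.** The score is
$$g_\theta(x)=y-\theta+\sum_\iota D\nu_\iota(\theta)^\top\big(\xi_\iota-m_\iota(\theta)\big).$$
By (10), a term at level $k$ has size at most $C\omega_k^{-1/2}$ and derivative at most $C\omega_k^{1/2}$. We have $\sum_k\min(\omega_k^{-1/2},h\omega_k^{1/2})\le C\sqrt h$, so the series is bounded and $1/2$-Hölder, uniformly in $x$. Assumptions 1–2 thus hold with $r=1$ and $M=\|y-\theta^\star\|+C$. Independence of the components gives $\mathcal I(\theta)\succeq I_9$. ∎

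### E.2 Barycenters

For this family,
$$G(\theta,\varphi)=\varphi-\theta+H(\theta,\varphi),\qquad H(\theta,\varphi)=\sum_\iota D\nu_\iota(\theta)^\top\big(m_\iota(\varphi)-m_\iota(\theta)\big).$$
By (10), a term of $H$ at level $k$ has first derivatives of size at most $C/\omega_k$. Fix $\omega_1$ so large that
$$H\text{ is }0.01\text{-Lipschitz in each argument},\qquad\sum_\iota\sup_\theta\|D\nu_\iota(\theta)\|\le0.01. \tag{11}$$
Since $H(\theta,\theta)=0$, we also have $\|H(\theta,\varphi)\|\le0.01\|\varphi-\theta\|$.

Given finitely many points $\phi_j$ and probability weights $\pi_j$, the contraction principle gives a unique solution $\bar\theta$ of $\sum_j\pi_jG(\bar\theta,\phi_j)=0$. We call it their *barycenter*. By (11), for every $\theta$,
$$\|\theta-\bar\theta\|\le2\Big\|\sum_j\pi_jG(\theta,\phi_j)\Big\|. \tag{12}$$
In particular, the barycenter depends continuously on the points and the weights.

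**Lemma E.2.** *For all $k$ above an absolute constant and all $\theta=(s,z)$, there is a block $b$ with the following property. For every unit vector $v\in\mathbb R^8$ supported in block $b$, the point $\theta$ is the equal-weight barycenter of $(s',z\pm v/\omega_k)$, for some $s'$ with*
$$c\sqrt k\,\omega_k^{-2}\le s-s'\le Ck\,\omega_k^{-2}.$$

*Proof.* Choose $b$ with $\langle w_b,W_k(s)\rangle\le-\|W_k(s)\|/3$, and let $\phi_\pm=(s',z\pm v/\omega_k)$. For any index $\iota=(j,b',l)$,
$$\frac{m_\iota(\phi_+)+m_\iota(\phi_-)}2=\mu(a_{jb'}(s'))\cos\Big(\frac{\omega_jv_{b'l}}{\omega_k}\Big)\,(\cos\omega_jz_{b'l},\ \sin\omega_jz_{b'l}).$$
This vector and $m_\iota(\theta)$ are both perpendicular to $\partial\nu_\iota(\theta)/\partial z_{b'l}$. Hence all $z$-coordinates of $\frac12(G(\theta,\phi_+)+G(\theta,\phi_-))$ vanish, for every $s'$.

Call the remaining coordinate $\Phi(s')$. By (11), its slope lies in $[0.99,1.01]$. At $s'=s$,
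$$\Phi(s)=-\sum_{j\ge1}a_{jb}'(s)\,\mu(a_{jb}(s))\sum_{l=1}^2\Big(1-\cos\frac{\omega_jv_{bl}}{\omega_k}\Big).$$
Differentiating $a_{jb}^2$ shows that
$$a_{jb}'\,\mu(a_{jb})=\frac{\langle w_b,U_j'\rangle}{4\omega_j^3}+O(\omega_j^{-5})=O(\omega_j^{-2}).$$
The terms with $j>k$ therefore sum to $O(\omega_k^{-2})$. For $j\le k$, the inner sum equals $\omega_j^2/(2\omega_k^2)+O(\omega_j^4/\omega_k^4)$. The frequencies grow at least geometrically, so
$$\Phi(s)=\omega_k^{-2}\Big(-\frac18\langle w_b,W_k(s)\rangle+O(1)\Big).$$
By Lemma E.1, for large $k$ this lies between $c\sqrt k\,\omega_k^{-2}$ and $Ck\,\omega_k^{-2}$. The zero of $\Phi$ is the required $s'$. ∎

**Lemma E.3.** *A set $\mathcal K\subseteq\mathbb R^9$ that is closed under barycenters and has nonempty interior is unbounded.*

*Proof.* Suppose that $\mathcal K$ contains a ball around $(s_0,z_0)$, and let $s_1>s_0$. We show that $(s_1,z_0)\in\mathcal K$.

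Fix a large $k$ and grow a binary tree from the root $(s_1,z_0)$. A node $(s,z)$ with $s\le s_0$ is a leaf. Otherwise we split it by Lemma E.2, choosing $v$ perpendicular to $z-z_0$. This is possible because each block is two-dimensional.

Each split lowers $s$ by at least $c\sqrt k\,\omega_k^{-2}$ and raises $\|z-z_0\|^2$ by exactly $\omega_k^{-2}$. The tree thus has depth at most $1+(s_1-s_0)\omega_k^2/(c\sqrt k)$, and every leaf satisfies
$$|s-s_0|\le Ck\,\omega_k^{-2},\qquad\|z-z_0\|^2\le\omega_k^{-2}+\frac{s_1-s_0}{c\sqrt k}.$$
For large $k$, all leaves lie in the ball. Every other node is a barycenter of its children, so the root lies in $\mathcal K$. ∎

### E.3 The Schedule

Let $J_1,J_2,\dots$ be finite nonempty tuples of positive integers, such that every tuple occurs infinitely often and the entries of $J_m$ are at most $m$. Set $t_1=1$ and $t_{m+1}=(t_m+1)^3$. During *phase $m$*, meaning $t_m\le t<t_{m+1}$, let $\sigma(t)$ cycle through the entries of $J_m$. Then $\sigma(t)\le m\le t$. Write $\hat\theta_m=\theta^{(t_{m+1})}$ for the model trained just after phase $m$.

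**Proof of part 2.** We have
$$g_\theta(x_i)-G(\theta,\varphi_i)=(y_i-\varphi_i)+\sum_\iota D\nu_\iota(\theta)^\top\big(\xi_{i,\iota}-m_\iota(\varphi_i)\big). \tag{13}$$
The sequences $y_i-\varphi_i$ and $\xi_{i,\iota}-m_\iota(\varphi_i)$ are martingale differences with bounded variances, so their averages tend to zero almost surely. The latter averages are bounded by $2$. By (11) and dominated convergence, almost surely
$$\sup_{\theta\in\mathbb R^9}\Big\|\nabla L_N(\theta)-\frac1N\sum_{i\le N}G(\theta,\varphi_i)\Big\|\longrightarrow0. \tag{14}$$

Let $\mathcal K$ be the closure of $\{\theta^{(t)}:t\ge1\}$, and let $\mathcal B$ be the event that $\mathcal K$ is bounded. We show that the hypotheses of Lemma E.3 hold almost surely on $\mathcal B$.

**Closure under barycenters.** Fix a tuple $J$, and let $m\to\infty$ along the phases with $J_m=J$. Samples from before phase $m$ form a vanishing fraction of the training set of $\hat\theta_m$. On $\mathcal B$, the values $G(\hat\theta_m,\varphi_i)$ are uniformly bounded. Stationarity and (14) therefore give
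$$\frac1{|J|}\sum_{j\in J}G(\hat\theta_m,\theta^{(j)})\longrightarrow0,$$
where entries are counted with multiplicity. By (12), $\hat\theta_m$ converges to the corresponding barycenter. So $\mathcal K$ contains all barycenters of iterates with rational weights. By continuity, $\mathcal K$ is closed under all barycenters.

**Nonempty interior.** Consider the phases with $J_m=(1)$, and let $n_m=n(t_{m+1}-t_m)$ be the number of samples in such a phase. Write the sum of (13) over the phase as $\sqrt{n_m}\,(Y_m+\Xi_m(\theta))$, following its two terms. Given the past, $Y_m\sim N(0,I_9)$ is independent of $\Xi_m$, and (11) gives $\mathbb E\sup_\theta\|\Xi_m(\theta)\|\le0.01$.

Let $e$ be one of the $18$ signed coordinate vectors of $\mathbb R^9$. By Markov's inequality, the event
$$\|Y_m-e\|\le0.01,\qquad\sup_\theta\|\Xi_m(\theta)\|\le0.02$$
has conditional probability at least a positive constant. By the conditional Borel–Cantelli lemma, it almost surely occurs for infinitely many of these phases.

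On $\mathcal B$, (14) shows that samples from before phase $m$ contribute $O(nt_m)=o(\sqrt{n_m})$ to the total score at $\hat\theta_m$, with a constant depending on the sample path. For a large $m$ at which the event occurs, stationarity thus gives
$$\big\|\sqrt{n_m}\,G(\hat\theta_m,\theta^{(1)})+e\big\|\le0.04.$$
Since $\|H(\theta,\varphi)\|\le0.01\|\varphi-\theta\|$, it follows that $\sqrt{n_m}\,\|\hat\theta_m-\theta^{(1)}\|\le1.1$, and then that
$$\big\|\sqrt{n_m}\,G(\theta^{(1)},\hat\theta_m)-e\big\|\le0.1.$$

By continuity, there are $18$ points $\phi_e\in\mathcal K$ and numbers $\gamma_e>0$ such that $\|\gamma_eG(\theta,\phi_e)-e\|\le0.2$ for all $\theta$ in a neighborhood of $\theta^{(1)}$. Every unit vector in $\mathbb R^9$ has inner product at least $1/3$ with some $e$, and hence positive inner product with some $G(\theta,\phi_e)$. By the separation theorem, $0$ lies in the convex hull of the vectors $G(\theta,\phi_e)$. Every $\theta$ in this neighborhood is therefore a barycenter of the $\phi_e$, and lies in $\mathcal K$.

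Lemma E.3 now shows that $\mathbb P(\mathcal B)=0$, so the iterates are almost surely unbounded. The distance $\mathrm{TV}(p_\theta,p_{\theta^\star})$ is at least the distance between the marginals $N(\theta,I_9)$ and $N(\theta^\star,I_9)$, which tends to $1$ as $\|\theta\|\to\infty$. This proves the theorem. ∎
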